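# The Price of Dimension in Norm-Maximizing Bandits with Nonnegative Bounded Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Hua's high-dimensional bandit model, rewards lie in $[0,1]^d$, covariance matrices are at most $\sigma^2I$, and the best of $K$ arms has the mean of largest Euclidean norm $r_*$. The regret bound stated there is $O(d\log T\sum_a1/\Delta_a)$. We determine how far it can be improved. For known $\sigma\ge1$, an arm of norm $r_a$ and gap $\Delta_a=r_*-r_a\le\sigma/2$ costs regret of order

$$\frac{\sigma^2\log T}{\Delta_a}+\frac{\sigma d^{1/4}\sqrt{r_a\log T}}{r_*}.$$

The matching lower bound holds for every list of such norms with $\sigma^2/\sqrt d\le r_*\le\sqrt d/4$. It applies to all policies with worst-case regret at most $T^{2/3}$, once $T$ exceeds a fixed polynomial in $K$, $d$ and the inverse gaps. We also treat $\ell_p$ norms, for fixed $p\ge2$, fixed $\sigma$, gaps of constant order, and such horizons. For large $d$, the minimax regret per arm is $\Theta(\log T+d^{1/p^2}(\log T)^{1/p})$ when $p$ is an integer. For all other $p$ it is $\Theta(\log T)+d^{1/p-o(1)}$.

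**Keywords:** Multi-Arm Bandit Problem, High-Dimensional, Norm Estimation, Regret Lower Bound, Moment Matching

## 1. Introduction

Hua [1] studies bandits whose arms return vectors and are ranked by the norm of their mean. The model has three assumptions: rewards lie in a box, their entries are positive, and their covariance has bounded eigenvalues. Theorem 3 of [1] states the regret bound $O(d\log T\sum_a1/\Delta_a)$ for the algorithm MHNIW, with no accompanying lower bound.

We ask what the best possible regret is under these three assumptions. Together they lead to a dependence on $d$ that differs from the Gaussian one. Throughout, the box is $[0,1]^d$ and the covariance bound $\sigma^2\ge1$ is known.

1. **The dimension is an additive cost.** For every $\ell_p$ norm with $2\le p<\infty$, the factor $d$ can be removed from the logarithmic term. The dimension then costs $O(d^{1/p})$ per arm, whatever the horizon and the gap (Theorem 1).
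2. **The Euclidean cost can be found up to universal constants.** It is $\sigma d^{1/4}\sqrt{r_a\log T}/r_*$, in the range of parameters given in the abstract (Theorems 1 and 2).
3. **The exponent of $d$ jumps at the integers.** For constant gaps and sufficiently large polynomial horizons, it is $1/p^2$ for integer $p$ and $1/p$ otherwise (Theorem 3).

The reason is that a coordinate in $[0,1]$ has variance at most its mean. An arm of small norm therefore cannot be noisy in all $d$ directions. Its best way to hide is to switch on large cells of coordinates together and rarely. The covariance bound limits the size of these cells, and this fixes the exponent.

## 2. Related works

Müller and Rojas [2, 3] study the same objective and gaps for two-dimensional Gaussian rewards, and obtain asymptotically optimal constants. General frameworks for nonlinear objectives appear in [4, 5]. We know of no earlier regret lower bound for the model of [1] that depends on the dimension.

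The closest statistical work is by Blanchard and Fermanian [6], who extend results of Baraud [7] to testing the norm of a mean under unknown covariance. They give matching bounds for Gaussian data, where the sample size grows like $\sqrt d$ in the isotropic case. For bounded data they give upper bounds only.

A distinction between integer and noninteger orders is known for power sums of a discrete distribution [8]. For Gaussian noise, the even integers play this role [9]. Our lower bounds use the moment-matching method of those papers. Here an observation is an arbitrary vector in the cube, so we must also find the worst dependence among its coordinates.

The usual median trick multiplies a sample size by $\log T$; see [8], and [10] for U-statistics. This loses too much for our upper bounds, as it does in high-confidence identity testing [11]. We use instead the deletion method of Rödl and Ruciński, in the form developed in [12], and an optimization over large subsets in the spirit of [13]. For noninteger $p$ we adapt the uniform median argument of Lugosi and Mendelson [14]. Optimistic indices and change of measure are standard [15], as are the named probability inequalities that we use [16].

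## 3. Problem formulation

**Assumptions 1 and 2.** Rewards lie in $[0,1]^d$. This is the box and positivity condition of [1] after rescaling, with zero entries allowed.

**Assumption 3.** Every reward covariance matrix is at most $\sigma^2I$, where $\sigma\ge1$ is known.

A law satisfying these assumptions is *admissible*. Its coordinates may be dependent, and every law on the cube with independent coordinates is admissible.

**Definition 1.** An *instance* consists of $K\ge2$ admissible laws with means $\mu_1,\dots,\mu_K$. Each pull returns an independent draw from the chosen law. For a fixed $p\in[2,\infty)$, put

$$r_a=\|\mu_a\|_p,\qquad r_*=\max_a r_a,\qquad \Delta_a=r_*-r_a.$$

The setting of [1] is $p=2$.

**Definition 2.** A *policy* makes $T\ge3$ pulls, each chosen using the past and internal randomness. It may know $T,K,d,p,\sigma$. If it pulls arm $a$ a total of $N_a$ times, its regret is

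$$\mathcal R_T=\sum_a\Delta_a\,\mathbb EN_a.$$

We write $L=\log T$ and $D=d^{1/p}$. Positive constants $c,C,C_1,\dots$ depend only on $p$ unless stated otherwise, and $c,C$ may change from line to line.

## 4. Methodology

### 4.1. Reward approximation

#### 4.1.1. Overview

Fix one arm, with reward $X$, mean $\mu$ and norm $r=\|\mu\|_p$. We construct an *index*, a statistic that is at least $r$ with high probability and does not exceed it by much. For an integer $b\ge1$, put

$$k=256\lceil L\rceil,\qquad n=kb,\qquad \gamma=\sigma/\sqrt b\ \ge 1/n.$$

A *block* $Z$ is the average of $b$ fresh observations. The assumptions give

$$\operatorname{Var}\langle v,Z\rangle\le\gamma^2\|v\|_2^2\quad(v\in\mathbb R^d),\qquad \operatorname{Var}X_i\le\mu_i. \tag{1}$$

#### 4.1.2. Basis

The first lemma is a version of the deletion method [12].

**Lemma 1.** *Let $\xi_1,\dots,\xi_k$ be independent. Let $(Y_\alpha)$ be finitely many nonnegative integrable variables, where $Y_\alpha$ is a function of $(\xi_j)_{j\in U_\alpha}$ and $|U_\alpha|\le s$. For $G\subseteq[k]$, put $Q(G)=\sum_{\alpha:U_\alpha\subseteq G}Y_\alpha$. Let $u>0$ and $\lambda>1$. With probability at least $1-\lambda^{-u/s}$, some $G$ omitting at most $u$ indices has $Q(G)\le\lambda\,\mathbb EQ([k])$.*

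*Proof.* We may assume that $\theta=\mathbb EQ([k])>0$. Put $t=\lfloor u/s\rfloor+1$. Let $V$ be the sum of $Y_{\alpha_1}\cdots Y_{\alpha_t}$ over all tuples whose sets $U_{\alpha_i}$ are pairwise disjoint. Independence gives $\mathbb EV\le\theta^t$.

Suppose no suitable $G$ exists, and sum over $\alpha_t,\alpha_{t-1},\dots,\alpha_1$ in turn. Each sum excludes at most $s(t-1)\le u$ indices, so $V\ge(\lambda\theta)^t$. Markov's inequality finishes the proof. □

#### 4.1.3. Main part

**Lemma 2.** *Let $p\ge2$ be an integer. There is an index $I$, computed from $pn$ observations, such that with probability at least $1-2T^{-2}$,*

$$r\le I\le(r^p+C\Gamma)^{1/p}+C\gamma,\qquad\text{where }\Gamma=\sqrt{\sigma^2Dr^{p-1}k/n^p}.$$

*Proof.* **Construction.** Form independent blocks $Z^l_j$, for $l\in[p]$ and $j\in[k]$. The letter $J$ always denotes a subset of $[k]$ of size $k/2$, and $Z^l_J$ is the average of $Z^l_j$ over $j\in J$. Define

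$$\operatorname{Agg}_Jf(J)=\min_{|G|=3k/4}\ \max_{J\subseteq G}f(J).$$

Two sets of size $3k/4$ share at least $k/2$ elements. This gives the following property.

(∗) If $|G_0|\ge3k/4$ and $f(J)\in[x,y]$ for all $J\subseteq G_0$, then $\operatorname{Agg}_Jf(J)\in[x,y]$.

With products and powers taken coordinatewise, put

$$w_l=Z^1_{J_1}\cdots Z^{l-1}_{J_{l-1}}\,\mu^{p-l}\qquad(1\le l\le p).$$

The last vector $w_p$ is observable. For constants $\lambda,C_1$ chosen below, set

$$F=\langle w_p,Z^p_{J_p}\rangle+\lambda\gamma\|w_p\|_2,\qquad \hat\theta=\operatorname{Agg}_{J_1}\cdots\operatorname{Agg}_{J_p}F,\qquad I=\hat\theta^{1/p}+C_1\gamma.$$

We will use the telescoping identity

$$\langle w_p,Z^p_{J_p}\rangle-r^p=\sum_{l=1}^p\langle w_l,Z^l_{J_l}-\mu\rangle. \tag{2}$$

**Few blocks deviate.** Given $l$ and $J_1,\dots,J_{l-1}$, call $j$ *exceptional* if

$$|\langle w_l,Z^l_j-\mu\rangle|>\lambda\gamma\|w_l\|_2.$$

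The vector $w_l$ is independent of the blocks $Z^l_j$. By (1) and Chebyshev's inequality, more than $k/8$ indices are exceptional with probability at most $2^k\lambda^{-k/4}$. A union bound shows that this happens for no choice of $l,J_1,\dots,J_{l-1}$, except with probability $p2^{kp}\lambda^{-k/4}$.

**The vectors $w_l$ are short.** In $\|w_l\|_2^2$, replace each $Z^i_{J_i}$ by $k^{-1}\sum_{j\in G}Z^i_j$, and call the result $Q_l(G)$. It is a sum of nonnegative terms, each involving at most $2p$ of the independent tuples $(Z^1_j,\dots,Z^p_j)$.

Apply Lemma 1 to each $Q_l$ with $u=k/(8p)$, and intersect the resulting sets. Except with probability $p\lambda^{-k/(16p^2)}$, we obtain $G_*$ with $|G_*|\ge7k/8$ and $Q_l(G_*)\le\lambda\,\mathbb EQ_l([k])$ for all $l$. By nonnegativity,

$$\|w_l\|_2^2\le4^p\lambda\,\mathbb EQ_l([k])\qquad\text{whenever }J_1,\dots,J_{l-1}\subseteq G_*.$$

The second inequality in (1) gives

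$$\mathbb EQ_l([k])\le\sum_i\mu_i^{2p-l-1}(\mu_i+1/n)^{l-1}.$$

For $l<p$, each summand is at most $\mu_i^p(r+\gamma)^{p-2}$, so the sum is at most $(r+\gamma)^{2p-2}$. For $l=p$, Hölder's inequality gives $\sum_i\mu_i^{p-1}\le Dr^{p-1}$, so the sum is at most $2^p(r^{2p-2}+Dr^{p-1}n^{1-p})$.

**Conclusion.** Choose $\lambda$ so that both failure probabilities are at most $e^{-k}$, and suppose neither failure occurs. Choose $J_1,\dots,J_p$ successively inside $G_*$, avoiding the exceptional indices. At least $3k/4$ indices are available at each step. For every such choice, (2) gives

$$r^p-\lambda\gamma\sum_{l<p}\|w_l\|_2\le F\le r^p+2\lambda\gamma\sum_{l\le p}\|w_l\|_2.$$

Hence, for some $C_2\ge1$,

$$r^p-C_2\gamma(r+\gamma)^{p-1}\le F\le r^p+C_2\gamma(r+\gamma)^{p-1}+C_2\Gamma.$$

Applying (∗) from the innermost operation outward shows that $\hat\theta$ satisfies the same bounds.

Take $C_1=2^{p-1}C_2$. If $r\le C_1\gamma$, then $I\ge r$ trivially. Otherwise $\hat\theta\ge r^{p-1}(r-C_1\gamma)\ge(r-C_1\gamma)^p$, and again $I\ge r$. Finally, $\hat\theta\le(r+C_2\gamma)^p+C_2\Gamma$, and Minkowski's inequality gives the upper bound on $I$. □

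**Lemma 3.** *Let $p\ge2$ be real. There is an index $I$, computed from $n$ observations, such that with probability at least $1-2T^{-2}$,*

$$r\le I\le r+C(\gamma+D/n).$$

*Proof.* Form blocks $Z_1,\dots,Z_k$ and put $Y_j=Z_j-\mu$. Let $\mathcal V$ be the unit ball of the dual norm. It lies in the Euclidean unit ball because $p\ge2$. Set

$$I=\sup_{v\in\mathcal V}\operatorname{median}_j\langle v,Z_j\rangle+4\gamma.$$

Choose $w\in\mathcal V$ with $\langle w,\mu\rangle=r$. By Chebyshev's and Hoeffding's inequalities, except with probability $e^{-k/128}$, at most $k/8$ indices have $|\langle w,Y_j\rangle|>4\gamma$. On this event $I\ge r$.

For the upper bound, take independent uniform signs $s_j$ and put

$$\xi=\frac1k\sum_js_jY_j,\qquad \Psi=\|\mu+128\xi\|_p-r-128\langle w,\xi\rangle\ \ge0.$$

We have $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2\le\mu_i/n$. Removing the signs costs a factor $2^p$ in the $p$-th moment. Since $\mathbb E|X_i-\mu_i|^p\le\mu_i$, Rosenthal's inequality then gives

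$$\mathbb E|\xi_i|^p\le C\big((\mu_i/n)^{p/2}+\mu_in^{1-p}\big).$$

For $x\ge0$, Taylor's formula gives $|x+y|^p\le x^p+px^{p-1}y+C(x^{p-2}y^2+|y|^p)$. Therefore

$$\mathbb E|\mu_i+128\xi_i|^p\le\mu_i^p+\frac Cn(\mu_i+1/n)^{p-1}\le(\mu_i+C_3/n)^p.$$

By Jensen's and Minkowski's inequalities, $\mathbb E\Psi\le C_3D/n$.

Put $t=16\gamma+C_3D/n$ and

$$f_v=\frac{v-w}{r-\langle v,\mu\rangle+t}\qquad(v\in\mathcal V).$$

Since $128\langle v-w,\xi\rangle\le r-\langle v,\mu\rangle+\Psi$, we get

$$\mathbb E\sup_v\langle f_v,\xi\rangle\le\frac{1+\mathbb E\Psi/t}{128}\le\frac1{64}.$$

Let $\phi(x)=\min\{1,(2x-1)_+\}$. As $\|f_v\|_2\le2/t$, Chebyshev's inequality gives $\mathbb E\phi(\langle f_v,Y_j\rangle)\le1/16$. The function $\phi$ is 2-Lipschitz, so symmetrization and contraction give

$$\mathbb E\sup_v\frac1k\sum_j\phi(\langle f_v,Y_j\rangle)\le\frac1{16}+\frac4{64}=\frac18.$$

By the bounded differences inequality, this supremum is at most $1/4$, except with probability $e^{-k/32}$.

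On both good events, every $v$ has at least $5k/8$ indices with $\langle f_v,Y_j\rangle\le1$ and $\langle w,Y_j\rangle\le4\gamma$. For those indices, $\langle v,Z_j\rangle\le r+t+4\gamma$. Thus $I\le r+t+8\gamma$. □

### 4.2. Algorithm

**Algorithm 1.** Fix the index of Lemma 2 or Lemma 3. Set $I_a=\infty$ and $b_a=1$ for every arm. Repeat the following until $T$ pulls have been made.

1. Select an arm $a$ with largest $I_a$.
2. Draw from it the fresh batch required by the lemma with $b=b_a$.
3. Replace $I_a$ by the index of this batch, and double $b_a$.

### 4.3. Agent strategy

In [1], several agents pull simultaneously and share their observations. Suppose there are $M$ of them, and let $T$ count all pulls. Their joint strategy is a policy in the sense of Definition 2, so our lower bounds apply.

For the upper bounds, start from the smallest $b$ whose batch has at least $M$ observations, and let all agents work on the same batch. Rounding a batch up to whole rounds at most doubles its size. The proof of Theorem 1 then applies with an extra term $CM$ in each bound on $\mathbb EN_a$.

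## 5. Results and discussion

### 5.1. Statement

The proofs are in the Appendix.

**Theorem 1.** *On every instance, Algorithm 1 satisfies the following bounds for every arm with $\Delta_a>0$.*

*(a) For real $p\ge2$, with the index of Lemma 3,*

$$\mathbb EN_a\le C\left(L+\frac{\sigma^2L}{\Delta_a^2}+\frac{D}{\Delta_a}\right).$$

*(b) For integer $p\ge2$, with the index of Lemma 2,*

$$\mathbb EN_a\le C\left(L+\frac{\sigma^2L}{\Delta_a^2}+\left(\frac{\sigma^2D\,r_a^{p-1}L}{r_*^{2p-2}\Delta_a^2}\right)^{1/p}\right).$$

**Theorem 2.** *Let $p=2$. Prescribe norms $r_*=r_1>r_2,\dots,r_K\ge0$ with*

$$\sigma^2/\sqrt d\le r_*\le\sqrt d/4,\qquad \Delta_a\le\sigma/2\quad\text{for all }a.$$

*Put $\Delta_0=\min\{1,\Delta_2,\dots,\Delta_K\}$, and let $T\ge(CKd/\Delta_0)^{12}$. Call a policy reliable if its regret is at most $T^{2/3}$ on every instance. Then, up to universal constants,*

$$\inf_{\text{reliable policies}}\ \sup_{\text{instances with these norms}}\mathcal R_T\ \asymp\ \sum_{a=2}^K\left(\frac{\sigma^2\log T}{\Delta_a}+\frac{\sigma d^{1/4}\sqrt{r_a\log T}}{r_*}\right). \tag{3}$$

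*Algorithm 1 with the index of Lemma 2 is reliable and attains this order. A single instance gives the lower bound for all reliable policies.*

The condition $\sigma^2\le r_*\sqrt d$ excludes only cases in which Assumption 3 is redundant. Indeed, (1) shows that every covariance matrix has trace at most $r_*\sqrt d$.

For the last theorem, let $\mathcal G$ be the class of instances with one best arm and all other gaps in $[1,6]$. Put $\mathcal R^*=\inf\sup_{\mathcal G}\mathcal R_T$, where the infimum is over all policies.

**Theorem 3.** *Fix $p\ge2$, $\sigma\ge1$ and $\varepsilon>0$, and let constants depend on them. Suppose $d\ge C$ and $T\ge(CKd)^{12}$.*

*(a) If $p$ is an integer, then*

$$\mathcal R^*\asymp K\big(\log T+d^{1/p^2}(\log T)^{1/p}\big).$$

*(b) If $p$ is not an integer, then*

$$cK\big(\log T+d^{1/p-\varepsilon}\big)\le\mathcal R^*\le CK\big(\log T+d^{1/p}\big).$$

### 5.2. Comparison

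In (3), the term containing $d$ stays bounded as the gap shrinks with $r_*$ fixed. When $\sigma$, the norms and the gaps are of constant order, this term dominates for $\log T\lesssim\sqrt d$. The cost per arm is then $d^{1/4}\sqrt{\log T}$, compared with $d\log T$ in [1].

The pseudocode in [1] charges the distance to the best mean in place of the norm gap. In the instance for Theorem 2, all means are nonnegative multiples of the all-ones vector $\mathbf1$, so the two charges coincide there.

The exponent $1/4$ depends on positivity. The usual random-sign prior [7] gives a larger exponent without it.

**Proposition 4.** *Let $p=2$, and replace $[0,1]^d$ by $[-1,1]^d$ in the definition of $\mathcal G$. If $T\ge(CKd)^{12}$ and $\log T\le d$, then $\mathcal R^*\ge cK\sqrt{d\log T}$.*

## 6. Conclusion

### 6.1. Main part

With nonnegative bounded rewards and a known covariance bound, the dimension need not multiply the term $\log T/\Delta_a$. It contributes a separate cost. We have found this cost up to constants for the Euclidean norm, in the range of Theorem 2. For constant gaps, we have found its exponent for every $\ell_p$ norm with $2\le p<\infty$.

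### 6.2. Future work

Theorem 2 does not cover $\sigma<1$ or gaps much larger than $\sigma$. Theorem 3(b) leaves a factor $d^{o(1)}$ undetermined. Our indices are designed for statistical efficiency, and we have not tried to make them fast to compute.

## Appendix

### A. Overview

The upper bounds follow from Lemmas 2 and 3. For the lower bounds, Lemma 4 shows that an arm must be pulled until it can be distinguished from a better one. Lemma 5 supplies arms for which this takes a long time.

### B. Lemmas

Fix numbers $r_1>r_a$ for $a\ge2$. Put $\Delta_a=r_1-r_a$ and $\Delta_0=\min\{1,\Delta_2,\dots,\Delta_K\}$. Give arm 1 the constant reward $(r_1/D)\mathbf1$.

For each $a\ge2$, consider two priors $\Pi^0_a,\Pi^1_a$ on reward laws. A law is *typical* for $\Pi^0_a$ if the norm of its mean is within $\Delta_a/2$ of $r_a$. It is typical for $\Pi^1_a$ if that norm is within $\Delta_a/2$ of $r_1+\Delta_a$.

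**Lemma 4.** *Let $T>(32/\Delta_0)^6$ and $0\le x_a\le T/2$. Assume the following.*

1. *Each prior produces an atypical law with probability at most $1/T$.*
2. *The mixture laws $P^0_a,P^1_a$ of $\lfloor x_a\rfloor$ observations satisfy $\mathrm{KL}(P^0_a\|P^1_a)\le L/12$.*
3. *The policy has regret at most $T^{2/3}$ whenever all laws are typical and at most one comes from a prior $\Pi^1_a$.*

*Draw the laws independently from the priors $\Pi^0_a$, conditioned on being typical. Then $\mathbb EN_a\ge x_a/4$ for every $a\ge2$.*

*Proof.* Fix $a$ and draw the other arms as stated. Let $\mathbb P_i$ be the resulting law when arm $a$ is drawn from the unconditioned prior $\Pi^i_a$.

The event $\mathcal E=\{N_a\le\lfloor x_a\rfloor\}$ is determined by the first $\lfloor x_a\rfloor$ observations of arm $a$, the other arms' observations and the policy's randomness. Data processing therefore gives

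$$L/12\ge\mathbb P_0(\mathcal E)\log\frac1{\mathbb P_1(\mathcal E)}-\log2.$$

Suppose $\mathbb P_0(\mathcal E)\ge1/2$. Then $\mathbb P_1(\mathcal E)\ge T^{-1/6}/4$. A typical law from $\Pi^1_a$ makes arm $a$ best by at least $\Delta_a/2$. Some such instance thus has regret at least

$$\left(\frac{T^{-1/6}}4-\frac1T\right)\frac{\Delta_a}2\cdot\frac T2>T^{2/3},$$

a contradiction. Hence $\mathbb P_0(N_a>x_a)>1/2$. After conditioning on a typical law, this probability is still at least $1/2-1/T\ge1/4$. □

We now construct the priors. Let $0<h\le1$, and suppose $m=dh/\sigma^2\ge1$. Since $\lfloor\sigma^2/h\rfloor\ge\sigma^2/(2h)$, we can partition $[d]$ into at most $3m$ cells $S_j$ of size at most $\sigma^2/h$.

For a probability measure $\nu$ on $[0,1]$, define the prior $\Pi(\nu)$ as follows. Draw independent $y_j\sim\nu$ once. In each observation, independently for each cell, set all coordinates in $S_j$ to one with probability $hy_j$, and to zero otherwise. The covariance is block diagonal, with eigenvalues at most $|S_j|h\le\sigma^2$. Every resulting law is therefore admissible.

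**Lemma 5.** *(i) Put $\tau=\int y^p\,d\nu$ and $\bar r=Dh\tau^{1/p}$. Under $\Pi(\nu)$, for $0<z\le\bar r$,*

$$\mathbb P\big(\big|\|\mu\|_p-\bar r\big|>z\big)\le2\exp\left(-\frac{m\tau z^2}{3\bar r^2}\right).$$

*(ii) Suppose $\nu_0,\nu_1$ have equal moments of all orders below an integer $q\ge1$. Suppose also that*

$$\left|\int y^l\,d(\nu_1-\nu_0)\right|\le\eta2^l\quad(l\ge q),\qquad \nu_1(\{1\})\ge\beta>0,\qquad \Lambda:=\frac{m\eta^2}\beta\ge L.$$

*Then $\Pi(\nu_0),\Pi(\nu_1)$ satisfy condition 2 of Lemma 4 with*

$$x=\frac1{4h}\left(\frac L{540\Lambda}\right)^{1/q}. \tag{4}$$

*Proof.* (i) The variable $W=\sum_j(h|S_j|/\sigma^2)y_j^p$ is a sum of independent terms in $[0,1]$, with mean $m\tau$. Moreover, $\|\mu\|_p/\bar r=(W/\mathbb EW)^{1/p}$. Use $|u^{1/p}-1|\le|u-1|$ and the multiplicative Chernoff bound.

(ii) Let $n=\lfloor x\rfloor$, so that $4nh\le1$. In one cell, a given string of $n$ observations with $j$ ones has probability

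$$\pi_i(j)=\int(hy)^j(1-hy)^{n-j}\,d\nu_i(y).$$

The atom at one gives $\pi_1(j)\ge\frac34\beta h^j$. Expanding $(1-hy)^{n-j}$ and cancelling the equal moments gives

$$|\pi_1(j)-\pi_0(j)|\le\eta(2h)^j\sum_{l\ge(q-j)_+}(2nh)^l\le2\eta(2h)^j(2nh)^{(q-j)_+}.$$

The relative entropy for this cell is at most the $\chi^2$ divergence, which is

$$\sum_j\binom nj\frac{(\pi_1(j)-\pi_0(j))^2}{\pi_1(j)}\le\frac{16\eta^2}{3\beta}\sum_j\frac{(4nh)^{j+2(q-j)_+}}{j!}\le\frac{15\eta^2}\beta(4nh)^q.$$

The cells are independent under both mixtures. The total relative entropy is therefore at most $45\Lambda(4nh)^q\le L/12$. □

### C. Regret analysis

**Proof of Theorem 1.** Attach an independent batch to each arm and each power of two $b\le T$. Consider arm $a$ and one optimal arm. The probability that any of their batches violates the relevant lemma is at most $4(1+\log_2T)T^{-2}$. This event contributes at most 4 to $\mathbb EN_a$.

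Outside it, the optimal arm always has index at least $r_*$. Let $n_a$ be the expression in parentheses in the claimed bound. We claim that a batch with $n\ge Cn_a$ gives $I_a<r_*$, for a large enough $C$.

In case (a) this is immediate from Lemma 3. In case (b), the term $C\gamma$ in Lemma 2 is less than $\Delta_a/2$, and

$$C\Gamma\le\frac{\Delta_a}2\left(\frac{r_*}2\right)^{p-1}\le\left(r_a+\frac{\Delta_a}2\right)^p-r_a^p.$$

This proves the claim. Arm $a$ is never selected after such a batch. Batch sizes start at $O(L)$ and double, so their sum is $O(n_a)$. □

**Proof of Theorem 2.** *Upper bound.* When $\Delta_a\le\sigma/2$, the term $L$ in Theorem 1(b) is absorbed by $\sigma^2L/\Delta_a^2$. This gives the upper bound in (3).

To check reliability, note that on any instance

$$\frac{\sigma d^{1/4}\sqrt{r_aL}}{r_*}\le\sigma d^{1/4}\sqrt{L/\Delta_a}\le\frac{\sigma^2L}{\Delta_a}+\sqrt d.$$

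Splitting the arms at gap $\sigma\sqrt{KL/T}$ gives $\mathcal R_T\le C(\sigma\sqrt{KTL}+K\sqrt d\,L)$. The hypotheses imply $\sigma^2\le d/4$, so this is at most $T^{2/3}$ for the stated horizons.

*Lower bound.* Fix $a\ge2$, and write

$$r=r_a,\qquad\Delta=\Delta_a,\qquad r'=r+2\Delta\in[r_*,2r_*],$$

$$A=\frac{\sigma^2L}{\Delta^2},\qquad B=\frac{\sigma d^{1/4}\sqrt{rL}}{r_*\Delta}.$$

We construct priors for Lemma 4 with $x_a\ge c(A+B)$. In both cases below, $\Pi^0_a$ is concentrated on one law, whose mean is $r\mathbf1/\sqrt d$.

*Case 1: $B\le20A$.* Put

$$g=\min\{r',\sigma\}\ge2\Delta,\qquad u=r'-g,\qquad v=r'+\frac{\sigma^2}{2g}.$$

Then $0\le u\le r$, and

$$v\le2r_*+\max\left\{\frac{\sigma^2}{2r_*},\frac\sigma2\right\}\le\sqrt d.$$

Let the reward be $Y\mathbf1/\sqrt d$, where $Y\in\{u,v\}$ has mean $r$ under $\Pi^0_a$ and mean $r'$ under $\Pi^1_a$. The respective variances of $Y$ are

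$$(g-2\Delta)\left(\frac{\sigma^2}{2g}+2\Delta\right)\le\frac{\sigma^2}2+\frac{g^2}4\le\sigma^2\qquad\text{and}\qquad\frac{\sigma^2}2.$$

Both laws are thus admissible. The relative entropy of one observation is at most its $\chi^2$ divergence, $(2\Delta)^2/(\sigma^2/2)$. We can therefore take $x_a=A/96$, which is at most $T/2$.

*Case 2: $B>20A$.* Here $r>0$. Use the priors $\Pi(\nu_0),\Pi(\nu_1)$ with

$$\alpha=\frac{r^2}{r'^2},\qquad h=\frac{r'^2}{r\sqrt d},\qquad \nu_0=\delta_\alpha,\qquad \nu_1=(1-\alpha)\delta_0+\alpha\delta_1.$$

The first moments agree, and $\alpha-\alpha^l\le(l-1)\alpha(1-\alpha)$. In Lemma 5(ii) we may thus take $q=2$, $\eta=\alpha(1-\alpha)$ and $\beta=\alpha$. This gives

$$\Lambda=m\alpha(1-\alpha)^2=\frac{r\sqrt d}{\sigma^2}(1-\alpha)^2.$$

Since $2\Delta/r'\le1-\alpha\le4\Delta/r'$, we have

$$\left(\frac BA\right)^2\le\frac\Lambda L\le16\left(\frac BA\right)^2,\qquad \frac{B^2}{4A}\le\frac1h\le\frac{B^2}A. \tag{5}$$

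As $A\ge4L$, it follows that $h\le1$ and $m\ge\Lambda\ge400L$. The construction is therefore valid.

Under $\Pi(\nu_0)$, the mean is exactly $r\mathbf1/\sqrt d$. Under $\Pi(\nu_1)$, we have $\bar r=r'$, and Lemma 5(i) bounds the probability of an atypical law by

$$2\exp\left(-\frac{m\alpha\Delta^2}{12r'^2}\right)\le2e^{-\Lambda/192}\le\frac1T.$$

Equations (4) and (5) give $x_a\ge cB$. Also $x_a\le1/h\le\sqrt d/r_*\le T/2$.

Lemma 4 now gives $\mathbb EN_a\ge c(A+B)$ for all suboptimal arms, on one instance that does not depend on the policy. Multiplying by the gaps and summing proves (3). □

**Proof of Theorem 3.** The upper bounds follow from Theorem 1, since $1\le\Delta_a\le6$ and $r_*\ge\max\{1,r_a\}$.

For the lower bounds, take $q=p$ if $p$ is an integer. Otherwise take any fixed integer $q\ge1/\varepsilon$. We prove

$$\mathcal R^*\ge cK\left(L+D\left(\frac{LD}d\right)^{1/q}\right). \tag{6}$$

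For $q=p$, the second term is $(DL)^{1/p}$, which gives (a). For $q\ge1/\varepsilon$, it is at least $d^{1/p-\varepsilon}$, which gives (b).

The right side of (6) is at most $T^{2/3}$. We may thus restrict attention to policies with regret at most $T^{2/3}$ on $\mathcal G$. Take $r_1=\rho+2$ and $r_a=\rho$ for $a\ge2$, where $\rho\ge1$ is a constant chosen below. Every instance in condition 3 of Lemma 4 then belongs to $\mathcal G$.

*The first term.* Let $d_0=\lceil(2\rho+8)^p\rceil$. Use independent Bernoulli variables on $d_0$ coordinates, and zeros elsewhere. Their common mean is $\rho d_0^{-1/p}$ under $\Pi^0_a$ and $(\rho+4)d_0^{-1/p}$ under $\Pi^1_a$. One observation has constant relative entropy, so Lemma 4 gives $\mathcal R^*\ge cKL$.

*The second term.* Let $C_0$ be a large constant. If $d/D<C_0L$, then $D^2\le d$ gives

$$D(LD/d)^{1/q}\le CLD^2/d\le CL,$$

and (6) follows from the first term. Assume now that $d/D\ge C_0L$.

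Let $\nu_0$ be uniform on the points $t_j=(j+1)/(q+1)$, for $0\le j\le q$. Put

$$\tau=\int y^p\,d\nu_0,\qquad \zeta=\pm2^{-q}\sum_{j=0}^q(-1)^j\binom qj\delta_{t_j}.$$

The signed measure $\zeta$ has total variation one and annihilates polynomials of degree below $q$. The $q$-th derivative of $y^p$ does not vanish on $(0,1]$. By the mean value theorem for finite differences, we can choose the sign so that $\kappa=\int y^p\,d\zeta>0$. Set

$$\eta=\frac\tau\kappa\big((1+4/\rho)^p-1\big),\qquad \nu_1=\nu_0+\eta\zeta,\qquad h=\frac\rho{D\tau^{1/p}}.$$

Choose $\rho$ so large that $\eta\le\beta:=1/(2q+2)$. Then $\nu_1$ is a probability measure with $\nu_1(\{1\})\ge\beta$. Also $h\le1$ for $d\ge C$.

The values of $\bar r$ for $\Pi(\nu_0)$ and $\Pi(\nu_1)$ are $\rho$ and $\rho+4$, and $m\asymp\Lambda\asymp d/D$. For large $C_0$, Lemma 5(i) gives condition 1 of Lemma 4. Lemma 5(ii) gives condition 2 with

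$$x_a\asymp D(LD/d)^{1/q},\qquad x_a\le1/h\le T/2.$$

Lemma 4 bounds the average regret over instances in $\mathcal G$ from below by $\sum_{a\ge2}x_a/4$. This proves (6). □

**Proof of Proposition 4.** Lemma 4 does not use nonnegativity. Take $r_1=2$, $r_a=0$ and $\theta=4/\sqrt d$. Use independent coordinates in $\{-1,1\}$. Their means are zero under $\Pi^0_a$, and are $\pm\theta$ with independent uniform signs under $\Pi^1_a$.

Put $x_a=\sqrt{dL/24}/16$ and $n=\lfloor x_a\rfloor$, so that $n\theta^2\le1/2$. Let $\ell$ be the likelihood ratio of the two mixtures for $n$ observations of one coordinate. The arithmetic–geometric mean inequality gives $\ell\ge(1-\theta^2)^{n/2}\ge1/2$. Moreover,

$$\mathbb E_0\ell^2=\frac{(1+\theta^2)^n+(1-\theta^2)^n}2\le1+n^2\theta^4.$$

The total relative entropy is therefore at most

$$d\,\mathbb E_0\frac{(1-\ell)^2}\ell\le2dn^2\theta^4\le\frac L{12}.$$

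All instances involved lie in the signed version of $\mathcal G$. By Lemma 4, $\mathcal R^*\ge\min\{T^{2/3},cK\sqrt{dL}\}$, and the second quantity is the smaller one. □
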